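# Strictly Low Rank Optimization to Global Optimality — The Exact Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a smooth convex loss plus a rank penalty over $n\times k$ matrices, $n\le k$. Zhang and Liu stated an asymptotic $O(1/t^2)$ rate toward a limit point of accelerated proximal gradient descent. We show that this statement is false under its assumptions, and we determine the optimal rate. We give a first-order method with nonincreasing rank and objective that converges to the *global* minimum value. If the minimizer has rank $r$ with $0<r<n$, its rate is $O(t^{-2/(r(n-r))})$. For $n\ge3$ no randomized algorithm has a better rate, even asymptotically and even without spurious critical points. For every loss, our method converges linearly under almost every linear perturbation, and at rate $o(1/t^2)$ outside a set of perturbations of codimension at least one.

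## 1 Introduction

A rank penalty produces solutions whose small singular values vanish exactly, which is useful in regression, recommendation and signal recovery. We consider

$$\min_{X\in\mathbb R^{n\times k}} F(X)=g(X)+\lambda\operatorname{rank}(X),\qquad \lambda>0,\tag{1}$$

where $g$ is convex and smooth.

For vectors with an $\ell_0$ penalty, Yang and Yu [2] obtained an asymptotic $O(1/t^2)$ rate by combining momentum with projection onto the current support. Zhang and Liu [1] carried this scheme over to singular values. Their proof needs the thresholding residual to be orthogonal to all matrices of the current rank. This holds for vectors with a fixed support, but matrices of fixed rank do not form a linear space.

Other guarantees for low-rank problems use additional structure, such as a Kurdyka–Łojasiewicz inequality [3, 4], a nondegenerate solution [5] or restricted strong convexity [6], or they let the rank grow [7]. The closest global method is the branch-and-bound scheme over projection matrices of Bertsimas et al. [8] for matrix completion. For a general loss, grid search [9] over rank-$r$ matrices gives the rate $t^{-2/(r(n+k-r))}$. Solving a separate convex problem on each column space in a net gives $(\log t/t)^{2/(r(n-r))}$. We know of no earlier matching bounds for (1).

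Our contributions are the following.

- We give a method with shrinking support and a non-asymptotic rate to the global minimum. The rate has no logarithmic factor, and the bounded-gradient assumption of [1] is not needed (Theorem 2.4).
- We prove that, after a generic linear perturbation of any loss, this method is strictly faster than $1/t^2$ (Theorem 2.6).
- We prove a matching lower bound, so that $O(1/t^2)$ is attainable for all losses exactly when $\min\{n,k\}\le2$ (Theorem 2.7). The algorithms of [1] can be arbitrarily slow already on $2\times2$ matrices, where ours is $O(1/t^2)$ (Theorem 2.9).

Our rates count oracle calls. The constants depend on the dimensions, and the method is not intended for large problems.

## 2 Algorithms and Convergence Analysis

Transposing if necessary, we take $n\le k$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. A matrix $X$ is *critical* if $\nabla g(X)$ is normal at $X$ to the manifold of matrices of the same rank. The assumptions of [1] are:

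- **(A1)** $g$ is convex and $\nabla g$ is $L$-Lipschitz.
- **(A2)** $\|\nabla g(X)\|_2\le G$ for all $X$.

Our upper bounds use only (A1), and our counterexamples satisfy both. An oracle call returns $g(X)$ and $\nabla g(X)$. We write $X^t$ for the output after $t$ calls.

Given $X^0$ of rank $r_0\ge1$ and any $R\ge\|X^0\|$, put

$$\mathcal X=\{X:\operatorname{rank}X\le r_0,\ \|X\|\le R\},\qquad F^*=\min_{\mathcal X}F .$$

The iterates of [1] obey the same rank bound. If $X^0$ has full rank and the ball contains a solution of (1), then $F^*$ is the optimal value of (1). In Subsections 2.1 and 2.2, "minimizer" means minimizer over $\mathcal X$. We set

$$d_r=r(n-r),\qquad \Gamma=\|\nabla g(0)\|+LR,\qquad \kappa=2(LR^2+\Gamma R).$$

### 2.1 Support Refinement for Global Low-Rank Minimization

We search over column spaces. The distance between two $r$-dimensional subspaces of $\mathbb R^n$ with projectors $P,P'$ is $\|P-P'\|_2\le1$. Rotating through the principal angles [10] maps one onto the other by $e^\Omega$, where $\Omega$ is skew-symmetric and $\|\Omega\|_2\le\frac\pi2\|P-P'\|_2$. If $Q$ is an orthonormal frame of the first subspace, we call $e^\Omega Q$ its *transport* to the second.

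For $r\le r_0$ and $B\in\mathcal B=\{B\in\mathbb R^{r\times k}:\|B\|\le R\}$, define

$$f_Q(B)=g(QB)+\lambda r\ \ge F^*,\qquad \gamma_Q(B)=\sqrt{(f_Q(B)-F^*)/\kappa},$$

and let $S_Q(\delta)=\{B\in\mathcal B:\gamma_Q(B)\le\delta\}$. The first lemma, based on Glaeser's inequality [11], shows that these convex sets change little under transport.

**Lemma 2.1.** *If $Q'$ is the transport of $Q$ to a subspace at distance $\delta$, then $|\gamma_{Q'}-\gamma_Q|\le\delta$ on $\mathcal B$.*

An ellipsoid computed for one subspace can therefore be reused at its neighbours. We update it by the classical shallow cuts [9, 12]. For an ellipsoid in $\mathbb R^N$ with centre $z$ and semi-axes $a_1,\dots,a_N$, call $z\pm a_i/(2N)$ its *test points*. Here $N=rk$.

**Lemma 2.2.** *Let $y$ be a test point of $E$ and let $w\ne0$. Then $E\cap\{x:\langle w,x-y\rangle\le0\}$ lies in an explicit ellipsoid of volume at most $e^{-1/(24N)}\operatorname{vol}E$.*

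Replacing $E$ by this ellipsoid is a *cut at $y$ with normal $w$*. Put

$$h_j=2^{-j},\quad \epsilon_j=4\kappa h_j^2,\quad M=2(r_0k)^{3/2}+1,\quad J=\lceil24(r_0k)^2\log(9M^3)\rceil .$$

A *node* of rank $r$ is a pair $(Q,E)$ consisting of a frame and an ellipsoid in $\mathbb R^{r\times k}$. The node of rank zero is always accepted, with matrix $0$ and value $g(0)$, at the cost of one call.

> **Algorithm 1: Testing a node $(Q,E)$ at level $j$**
>
> Repeat the following, rejecting the node if a $(J+1)$-st cut is requested. Let $z$ be the current centre.
>
> 1. If a test point $y$ lies outside $\mathcal B$, cut at $y$ with normal $y$.
> 2. Otherwise, if a test point has $f_Q(y)>f_Q(z)+\epsilon_j$, cut at $y$ with normal $\nabla f_Q(y)$.
> 3. Otherwise, stop and accept the node, with matrix $Qz$ and value $f_Q(z)$.

> **Algorithm 2: Support refinement**
>
> At level $0$, retain one node $(Q,\mathcal B)$ of each rank $0,\dots,r_0$. The initial output is $X^0$. For $j=1,2,\dots$:
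>
> 1. For each rank, consider the subspaces within $h_{j-1}$ of a node retained at level $j-1$. Choose a maximal subset with pairwise distances greater than $h_j$.
> 2. Give each chosen subspace such a node as parent. Transport the parent's frame, copy its ellipsoid, and run Algorithm 1.
> 3. Retain the accepted nodes whose value is within $M\epsilon_j$ of the least accepted value at this level.
> 4. If $2M\epsilon_j<\lambda$, take a retained node of largest rank. Make its matrix the output if this lowers $F$.

**Lemma 2.3.** *At every level $j\ge1$ some node is retained, and every retained node has value at most $F^*+2M\epsilon_j$.*

**Theorem 2.4.** *Assume (A1), and let $d=\max\{1,d_1,\dots,d_{r_0}\}$. Algorithm 2 queries only matrices in $\mathcal X$ and has the following properties.*

*(a) Both $\operatorname{rank}X^t$ and $F(X^t)$ are nonincreasing.*

*(b) There is $C=C(n,k)$ such that*

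$$F(X^t)-F^*\le C\kappa\,t^{-2/d}\qquad\text{for all }t\ge C(1+\kappa/\lambda)^{d/2}.$$

*In particular, every limit point is a minimizer.*

*(c) Let $d^*$ be the largest $d_r$ among the ranks $r$ of minimizers. Then $F(X^t)-F^*=O(t^{-2/d^*})$ if $d^*>0$, and the convergence is linear if $d^*=0$.*

### 2.2 Faster Convergence for Generic Losses

Let $\mathcal N(h)$ be the least number of balls of radius $h$ that cover $\{X\in\mathcal X:F(X)\le F^*+h^2\}$. Its growth exponent is a near-optimality dimension in the sense of [13]. Algorithm 2 adapts to it without knowing it.

**Lemma 2.5.** *If $\mathcal N(h)=O(1)$ as $h\to0$, then $F(X^t)-F^*=O(e^{-ct})$ for some $c>0$. If $\mathcal N(h)=o(h^{-q})$ with $q>0$, then $F(X^t)-F^*=o(t^{-2/q})$.*

**Theorem 2.6.** *Fix any $g$ satisfying (A1), and run Algorithm 2 on $F_A=F-\langle A,\cdot\rangle$.*

*(a) For Lebesgue-almost every $A$, the gap $F_A(X^t)-\min_{\mathcal X}F_A$ converges to zero linearly.*

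*(b) For $0<q\le nk$, the gap is $o(t^{-2/q})$ for all $A$ outside a set of Hausdorff dimension at most $nk-q$. In particular, it is $o(1/t^2)$ outside a set of codimension at least one.*

### 2.3 Lower Bounds and Accelerated Proximal Gradient Descent

The next theorem is stronger than a fixed-horizon lower bound in two ways. One loss is hard at infinitely many times, so constants and starting times that depend on the loss do not help. Also, reaching any critical point below the initial value is as hard as reaching the global minimum. The proof combines hidden wells [9], hidden paths [14, 15] and sequential revelation of information [16].

**Theorem 2.7.** *Let $3\le n\le k$, $1\le r<n$, $\lambda=\frac12$ and $X^0=\operatorname{diag}(I_r,0)$. Let $p\ge2$ be an integer, and let $\rho_t>0$ satisfy $\liminf t^{p/d_r}\rho_t=0$. Consider any randomized algorithm that may query $g$ and its derivatives up to order $p$ at arbitrary matrices. There is a $C^p$ loss satisfying (A1) and (A2), with $L=n+2$ and $G=3n+4$, such that:*

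*(a) The set $\{F\le F(X^0)\}$ contains exactly one critical point $X^*$. It is the unique solution of (1), has rank $r$, and satisfies $\|X^*\|=\|X^0\|$.*

*(b) Almost surely, $\limsup_t\,(F(X^t)-F(X^*))/\rho_t=\infty$.*

Taking $p=2$ and comparing with Theorem 2.4 gives the exact rate.

**Corollary 2.8.** *Let $n\ge3$ and $1\le r<n$. Some algorithm attains $F(X^t)-F^*=O(\rho_t)$ on all instances satisfying (A1) and (A2) whose minimizers have rank $r$ if and only if $\liminf t^{2/d_r}\rho_t>0$. Over all instances of a given size, $O(1/t^2)$ is attainable if and only if $\min\{n,k\}\le2$.*

Finally, consider the iteration of [1], started from $X^1=X^0$:

$$V^t=\Pi_{\operatorname{rank}X^t}\big(X^t+\beta_t(X^t-X^{t-1})\big),\qquad X^{t+1}=T_{\sqrt{2\lambda s}}\big(V^t-s\nabla g(V^t)\big).\tag{2}$$

Here $\Pi_r$ keeps the $r$ largest singular values, and $T_\theta$ deletes those at most $\theta$. Algorithm 1 of [1] has $\beta_t=0$. Algorithm 2 of [1] has

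$$\beta_t=(\alpha^{t-1}-1)/\alpha^t=\sqrt{1-1/\alpha^t}-1/\alpha^t,$$

which increases with Nesterov's sequence $\alpha^t$. Algorithm 3 of [1] coincides with it as long as the objective does not increase.

**Theorem 2.9.** *Let $(\beta_t)\subset[0,1]$ be nondecreasing and let $0<\rho_t\to0$. Take $n=k=2$, $s=L=G=1$ and $\lambda=\frac12$. There are $X^0$ and a loss satisfying (A1) and (A2) for which (2) has nonincreasing objective and converges to a matrix $X^*$, but*

$$\limsup_t\,(F(X^t)-F(X^*))/\rho_t=\infty .$$

These parameters satisfy $s\le\min\{2\lambda/G^2,1/L\}$, so all three rate statements of [1] fail under their stated assumptions. The example is not a squared loss, and we make no negative claim about that special case.

The proofs are in the appendices.

## References

1. M. Zhang, K. Liu. Strictly low rank constraint optimization: an asymptotically $O(1/t^2)$ method. arXiv:2307.14344.
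2. Y. Yang, J. Yu. Fast proximal gradient descent for a class of non-convex and non-smooth sparse learning problems. UAI, 2019.
3. H. Attouch, J. Bolte, B. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.
4. H. Li, Z. Lin. Accelerated proximal gradient methods for nonconvex programming. NeurIPS, 2015.
5. H. Li, Z. Peng, C. Pan, D. Zhao. Fast gradient method for low-rank matrix estimation. arXiv:2211.16236.
6. T. Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704.
7. S. Shalev-Shwartz, A. Gonen, O. Shamir. Large-scale convex minimization with a low-rank constraint. ICML, 2011.
8. D. Bertsimas, R. Cory-Wright, S. Lo, J. Pauphilet. Disjunctive branch-and-bound for certifiably optimal low-rank matrix completion. arXiv:2305.12292.
9. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
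10. C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.*, 1970.
11. G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.
12. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
13. R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. NeurIPS, 2011.
14. S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
15. S. Bubeck, D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.
16. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
17. G. Alberti, L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*, 1999.

## A Proofs for Subsection 2.1

**Proof of Lemma 2.1.** For $\tau\in\mathbb R$, put $X(\tau)=e^{\tau\Omega}QB$ and $u(\tau)=g(X(\tau))+\lambda r-F^*$. Since $X(\tau)\in\mathcal X$ has rank at most $r$, we have $u\ge0$.

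The derivative $u'=\langle\nabla g(X),\Omega X\rangle$ is Lipschitz with constant $(LR^2+\Gamma R)\|\Omega\|_2^2=\frac\kappa2\|\Omega\|_2^2$. Minimizing the resulting quadratic upper bound on $u$ and using $u\ge0$ gives $(u')^2\le\kappa\|\Omega\|_2^2\,u$. Hence $\sqrt{u/\kappa}$ is Lipschitz with constant $\frac12\|\Omega\|_2\le\delta$. Compare $\tau=0$ and $\tau=1$. ∎

**Proof of Lemma 2.2.** After an affine change of variables, $E$ is the unit ball and the half-space lies in $\{x_1\le b\}$, where $b=1/(2N)$. Let $\mu=1/(3N)$. On the intersection, $|x|^2+\mu(x_1+1)(x_1-b)\le1$. Equivalently,

$$(1+\mu)\Big(x_1+\frac{\mu(1-b)}{2(1+\mu)}\Big)^2+\sum_{i>1}x_i^2\le1+\mu b+\frac{\mu^2(1-b)^2}{4(1+\mu)} .$$

The logarithm of the volume ratio is at most

$$\frac N2\Big(\mu b+\frac{\mu^2}4\Big)-\frac12\Big(\mu-\frac{\mu^2}2\Big)=-\frac\mu4+\frac{(N+2)\mu^2}8\le-\frac1{24N}.\qquad∎$$

**Proof of Lemma 2.3.** We prove the lemma by induction, together with three invariants at level $j$:

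- **(I1)** Every retained node of positive rank has $S_Q(2h_j)\subseteq E$.
- **(I2)** If its rank is also that of a minimizer, then $\operatorname{vol}E\le M^N\operatorname{vol}S_Q(2Mh_j)$.
- **(I3)** The column space of each minimizer is within $h_j$ of a retained node of the same rank.

At level $0$, (I1) and (I3) are clear. If a minimizer $X^*$ has rank $r$, then $f_Q(B)-F^*=g(QB)-g(X^*)\le2\Gamma R\le\kappa$. So $S_Q(1)=\mathcal B$, which gives (I2).

Now let $j\ge1$, and consider a node of positive rank with frame $Q$ and parent $(Q_-,E_-)$.

*Cuts are safe.* Lemma 2.1 and (I1) give $S_Q(2h_j)\subseteq S_{Q_-}(2h_{j-1})\subseteq E_-$. A cut in step 1 removes no point of $\mathcal B$. In step 2 all test points lie in $\mathcal B$, hence so does $z$, and $f_Q(y)>F^*+\epsilon_j$. By convexity the normal is nonzero and the cut removes no point of $S_Q(2h_j)$. Thus $S_Q(2h_j)\subseteq E$ throughout Algorithm 1, which proves (I1).

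*Consequences of acceptance.* Suppose the node is accepted with value $v$. Convexity gives $|\langle\nabla f_Q(z),a_i\rangle|\le2N\epsilon_j$ for each $i$. Therefore

$$f_Q\ge v-2N^{3/2}\epsilon_j\ge v-(M-1)\epsilon_j\quad\text{on }E.\tag{3}$$

The convex hull of the test points contains $E$ shrunk about $z$ by the factor $1/(2N^{3/2})$. Therefore

$$\operatorname{vol}E\le M^N\operatorname{vol}\{B\in\mathcal B:f_Q(B)\le v+\epsilon_j\}.\tag{4}$$

*Nodes near a minimizer are accepted.* Fix a minimizer $X^*$. By (I3) and maximality in step 1 of Algorithm 2, some new node lies within $h_j$ of its column space. If $X^*=0$, this node is accepted with value $F^*$.

Otherwise, transport its frame $Q$ to that column space and write $X^*$ in the transported frame. Lemma 2.1 gives $B^\circ\in\mathcal B$ with $\gamma_Q(B^\circ)\le h_j$. Since $M\ge3$, the same lemma gives

$$S_{Q_-}(2Mh_{j-1})\subseteq S_Q(5Mh_j).$$

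The function $\gamma_Q^2$ is convex and $1+25/9<4$. So shrinking $S_Q(5Mh_j)$ about $B^\circ$ by the factor $1/(9M^2)$ maps it into $S_Q(2h_j)$. With (I2) for the parent,

$$0<\operatorname{vol}E_-\le(9M^3)^N\operatorname{vol}S_Q(2h_j).$$

All cuts preserve $S_Q(2h_j)$, so Lemma 2.2 permits at most $24N^2\log(9M^3)\le J$ of them. The node is therefore accepted. Applying (3) at $B^\circ$ gives $v\le F^*+M\epsilon_j$.

*Pruning.* Every accepted value is at least $F^*$. Hence the node just found is retained, which proves (I3). It also follows that every retained value is at most $F^*+2M\epsilon_j$. Finally, (4) and $2M+1\le M^2$ give (I2). ∎

**Proof of Theorem 2.4.** Queries are made only at $0$ and at matrices $QB$ with $B\in\mathcal B$, so they lie in $\mathcal X$.

(a) Suppose $2M\epsilon_j<\lambda$. The matrix of a retained node of rank $r$ has rank exactly $r$, since otherwise its objective would be at most $F^*+2M\epsilon_j-\lambda<F^*$. Children have the rank of their parents, so the largest retained rank is nonincreasing in $j$. Step 4 now gives (a). It also shows that after such a level,

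$$F(X^t)-F^*\le2M\epsilon_j=8M\kappa4^{-j}.\tag{5}$$

(b) Each node costs at most $(J+1)(2r_0k+1)$ calls. The $r$-dimensional subspaces form a compact homogeneous manifold of dimension $d_r$. By volume comparison, an $h$-separated subset has $O(h^{-d_r})$ elements, and $O(1)$ of them lie in any ball of radius $2h$.

Thus level $j$ is complete after at most $C_12^{jd}$ calls, where $C_1=C_1(n,k)$. If $j$ is the last level completed at time $t$, then $4^{j+1}>(t/C_1)^{2/d}$. For $t\ge C_1[32M(1+\kappa/\lambda)]^{d/2}$, this forces $j\ge1$ and $2M\epsilon_j<\lambda$. The bound follows from (5). Limit points are minimizers because $F$ is lower semicontinuous and $\mathcal X$ is closed.

(c) Suppose nodes of rank $r$ are retained at infinitely many levels. Their matrices have a cluster point $X\in\mathcal X$ with $\operatorname{rank}X\le r$ and $g(X)+\lambda r=F^*$. Then $X$ is a minimizer of rank exactly $r$. So eventually only ranks of minimizers remain, and level $j$ costs $O(2^{jd^*})$ calls. Sum over levels and apply (5). ∎

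## B Proofs for Subsection 2.2

**Proof of Lemma 2.5.** Let $2M\epsilon_j\le\lambda/2$, and let $X$ be the matrix of a retained node of rank $r\ge1$. Deleting its smallest nonzero singular value gives a matrix in $\mathcal X$. Hence $F^*\le F(X)+\Gamma\sigma_r(X)-\lambda$, and so $\sigma_r(X)\ge\lambda/(2\Gamma)$.

Let $X'$ belong to another retained node of the same rank, and let $P,P'$ be the two projectors. With $X^+$ the pseudoinverse,

$$h_j<\|P-P'\|_2=\|(I-P')P\|_2=\|(I-P')(X-X')X^+\|_2\le\frac{2\Gamma}\lambda\|X-X'\| .$$

Put $h=\sqrt{2M\epsilon_j}$, a fixed multiple of $h_j$. The retained matrices of each rank are $h^2$-optimal and separated by a fixed multiple of $h$. Hence there are $O(\mathcal N(h))$ retained nodes. Each has $O(1)$ children, so level $j+1$ costs $O(\mathcal N(h))$ calls.

The total cost through level $j+1$ is therefore $O(j)$ in the first case and $o(2^{jq})$ in the second. Apply (5). ∎

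**Proof of Theorem 2.6.** Write $\mathcal N_A$ for the covering number associated with $F_A$.

(a) The function $\Psi(A)=-\min_{\mathcal X}F_A$ is finite and convex. By Alexandrov's theorem (see [17]), a finite convex function has a second-order expansion almost everywhere. So for almost every $A$ there are $\bar X$ and $C$ with

$$\Psi(A+H)\le\Psi(A)+\langle\bar X,H\rangle+C\|H\|^2\quad\text{for small }H.$$

If $X$ is $h^2$-optimal for $F_A$, then $\Psi(A+H)\ge\Psi(A)+\langle X,H\rangle-h^2$. Taking $H$ of norm $h$ in the direction $X-\bar X$ gives $\|X-\bar X\|\le(C+1)h$. Thus $\mathcal N_A(h)=O(1)$, and Lemma 2.5 applies.

(b) We use an approximate form of Minty's parametrization of monotone graphs [17]. Let $X$ and $X'$ be $h^2$-optimal for $F_A$ and $F_{A'}$, respectively. Adding the two optimality inequalities gives $\langle A-A',X-X'\rangle\ge-2h^2$. Hence

$$\|A-A'\|^2+\|X-X'\|^2\le\|(A+X)-(A'+X')\|^2+4h^2.\tag{6}$$

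Restrict $A$ to a bounded set. Take $h=2^{-l}$, and tile $\mathbb R^{n\times k}$ by cubes of diameter $h$. Consider all pairs $(A,X)$ in which $X$ is $h^2$-optimal for $F_A$. Their sums $A+X$ meet $O(h^{-nk})$ cubes. By (6), pairs whose sums share a cube are within $\sqrt5h$ of each other. So the pairs meet only $O(h^{-nk})$ products of two cubes.

If $\mathcal N_A(h)>h^{-q}/l$, the cube containing $A$ is the first factor of more than $h^{-q}/l$ of these products. Such $A$ are therefore covered by $O(lh^{q-nk})$ cubes.

For every $s>nk-q$, the series $\sum_l l\,2^{-l(s+q-nk)}$ converges. Hence the $A$ that are exceptional for infinitely many $l$ form a set of Hausdorff dimension at most $nk-q$. Every other $A$ has $\mathcal N_A(2^{-l})=o(2^{lq})$. Since $\mathcal N_A(h)=O(\mathcal N_A(2^{-l}))$ for $2^{-l-1}\le h\le2^{-l}$, Lemma 2.5 applies. A countable union over bounded sets completes the proof. ∎

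## C Proofs for Subsection 2.3

**Proof of Theorem 2.7.** Write $d=d_r\ge2$. We construct a random function on $\mathbb R^d$ and then embed it in (1).

Let $\mathbb B$ be the open unit ball. Put $w(x)=-\exp(-1/(1-|x|^2))$ on $\mathbb B$ and $w=0$ elsewhere. Fix a smooth, radial, radially nondecreasing function $W$ that equals $-1$ on $\frac12\mathbb B$ and $0$ outside $\mathbb B$.

*Step 1: one stage.* Given integers $j,T\ge1$, put $h=\frac1{16}(2^jT)^{-1/d}$. Let $a_0=0$, let $a_1,\dots,a_T$ be independent and uniform in $\frac14\mathbb B$, and write $a=a_T$. Let $U_i$ be the closed $\omega$-neighbourhood of the segment $[a_{i-1},a_i]$.

If $y\in U_i$, then either $|a_{i-1}-y|\le\sqrt\omega$, or $a_i$ lies in the cone with apex $a_{i-1}$, axis through $y$ and half-angle $\arcsin\sqrt\omega$. Since $d\ge2$, for $i\ge2$ the probability of this tends to zero with $\omega$, uniformly in $y$. Fix $0<\omega\le h$ so that it is at most $2^{-j}T^{-2}$.

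Mollify the indicator of the $3\omega/4$-neighbourhood of the $i$-th segment at radius $\omega/4$, obtaining $\chi_i$. Let $\Xi_i$ be the time-one flow of the vector field $(a_i-a_{i-1})\chi_i$. This diffeomorphism is the identity outside $U_i$, and it translates $\bar B(a_{i-1},\omega/2)$ onto $\bar B(a_i,\omega/2)$. Define

$$\psi_0=w,\qquad\psi_i=\psi_{i-1}\circ\Xi_i^{-1}.$$

Then $\psi_i=\psi_{i-1}$ outside $U_i$. The only critical point of $\psi_T$ in $\mathbb B$ is $a$, and $\psi_T(a+y)=w(y)$ for $|y|\le\omega/2$.

Choose a smooth function $\vartheta$ that vanishes on $[0,h/2]$ and has positive derivative beyond, with $\vartheta(h)\le\omega/2$ and $\vartheta(x)=x$ for $x\ge2h$. Put

$$\Theta(x)=a+\vartheta(|x-a|)\frac{x-a}{|x-a|},\qquad \Phi(x)=\eta\,\psi_T(\Theta(x))+h^pW\Big(\frac{x-a}h\Big),$$

with $\Theta(a)=a$. The $C^p$ norm of $\psi_T\circ\Theta$ is bounded independently of the $a_i$. We fix a deterministic $\eta>0$ that makes the $C^p$ norm of the first term at most $1$.

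The map $\Theta$ is a local diffeomorphism outside $\bar B(a,h/2)$ and does not take the value $a$ there. All modifications of $w$ occur inside $\frac12\mathbb B$. Hence:

- **(P1)** $\Phi$ is smooth, negative on $\mathbb B$ and zero elsewhere, with $\|\Phi\|_{C^p}\le C(d,p)$.
- **(P2)** On $\mathbb B\setminus\frac12\mathbb B$, it is radial with positive radial derivative.
- **(P3)** On $B(a,h)$, it is radial about $a$ and radially nondecreasing. It equals $\min\Phi$ on $\bar B(a,h/2)$.
- **(P4)** $\nabla\Phi\ne0$ on $\mathbb B\setminus\bar B(a,h/2)$, and $\Phi\ge\min\Phi+h^p$ outside $B(a,h)$.

*Step 2: nesting the stages.* Take independent stages $\Phi_j$ with $T=t_j+1$, and denote their well centres and radii by $a^{(j)}$ and $h^{(j)}$. Set

$$c_1=0,\quad R_1=1,\quad c_{j+1}=c_j+R_ja^{(j)},\quad R_{j+1}=R_jh^{(j)},\quad B_j=B(c_j,R_j).$$

For a constant $\delta>0$ fixed in Step 4, define

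$$\phi(x)=\delta\sum_{j\ge1}2^{-j}R_j^p\,\Phi_j\big((x-c_j)/R_j\big).$$

The series converges in $C^p$, with norm $O(\delta)$. Since $\bar B_{j+1}\subset B(c_j,R_j/2)$, the balls shrink to a point $x^*$. By (P3), this point minimizes every term. By (P4),

$$\phi(x)-\phi(x^*)\ge\Delta_j:=\delta2^{-j}R_{j+1}^p\qquad(x\notin B_{j+1}).\tag{7}$$

Here $\Delta_j$ is $(t_j+1)^{-p/d}$ times a positive constant determined before $t_j$ is chosen. We can therefore choose increasing deterministic $t_j$ with $\Delta_j\ge j\rho_{t_j}$.

The point $x^*$ is the only critical point of $\phi$ in $\mathbb B$. Indeed, on $B_j\setminus B_{j+1}$ only terms $j-1$ and $j$ can have nonzero gradient, and term $j$ does. On $B(c_j,R_j/2)$, term $j-1$ is constant. On the rest of $B_j$, both gradients are nonnegative multiples of $x-c_j$, so they cannot cancel.

*Step 3: the wells stay hidden.* Consider an adaptive procedure that selects $T=t_j+1$ points and sees the derivatives of $\phi$ up to order $p$ at each. Condition on its random seed and on the earlier stages, and use the coordinates of stage $j$.

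Define a simulated run in which the $i$-th answer uses $\eta\psi_i$ in place of $\Phi_j$ and omits all later stages. Its $i$-th point $y_i$ depends only on $a_1,\dots,a_{i-1}$. It is thus independent of $a$ and of every $U_l$ with $l>i$. Except with probability at most

$$T^2\cdot2^{-j}T^{-2}+T(8h)^d\le2^{1-j},$$

every $y_i$ avoids $\bar B(a,2h)$ and all $U_l$ with $l>i$.

On this event, $\Phi_j=\eta\psi_i$ near $y_i$, and the later stages vanish near $y_i$. By induction, the real and simulated runs agree. So the real run avoids $B_{j+1}$ with probability at least $1-2^{1-j}$.

*Step 4: a convex loss.* Let $\bar I=[I_n\ 0]\in\mathbb R^{n\times k}$ and

$$D(X)=\|X-\bar I\|^2+(\langle X,\bar I\rangle-r)^2 .$$

Choose a smooth $H$ on $[0,\infty)$ with $H(x)=x^2/2$ for $x\le2\sqrt n$, $0\le H''\le1$ and $H'\le3\sqrt n$. Then $g_0=H(\sqrt D)$ is smooth and convex. Its gradient is $(n+1)$-Lipschitz and has norm at most $3(n+1)$. Moreover, $\nabla^2g_0\succeq I$ where $D<4n$.

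The open set $\mathcal O=\{X:\sigma_r(X)>\sigma_{r+1}(X),\ D(X)<4n\}$ contains the compact set of matrices $P\bar I$, where $P$ ranges over rank-$r$ orthogonal projectors. Choose $\zeta\in C_c^\infty(\mathcal O)$ with $0\le\zeta\le1$ that equals $1$ on this compact set. On $\mathcal O$, the projector $\pi(X)$ onto the top $r$ left singular vectors is smooth.

Identify $\mathbb R^d$ with the graph chart of the Grassmannian centred at the column space of $X^0$, and extend $\phi$ by zero. Put

$$e=\zeta\cdot(\phi\circ\pi),\qquad g=g_0+e .$$

For $\delta=\delta(n,k,r,p)$ small enough, we have $|e|\le1/(2n+2)$, $\|\nabla e\|\le1$ and $-I\preceq\nabla^2e\preceq I$. Then $g$ satisfies (A1) and (A2) with the stated constants.

Let $X$ have rank $m$ and column projector $P$, and put $Y=X-P\bar I$. By Cauchy–Schwarz and $\|P\bar I\|^2=m$,

$$D(X)=n-m+\|Y\|^2+(\langle Y,P\bar I\rangle+m-r)^2\ge n-m+\frac{(m-r)^2}{m+1}.$$

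For $m\ne r$, this gives $F(X)\ge n/2$. For $m=r$, it gives

$$F(X)\ge n/2+e(X)\ge n/2+\phi(P)=F(P\bar I),\tag{8}$$

where the first inequality is strict unless $X=P\bar I$. Also, $F(X^0)=n/2+\phi(0)<n/2$.

So a critical point $X$ with $F(X)\le F(X^0)$ has rank $r$. Its tangent space contains the linear space $\{PZ:Z\in\mathbb R^{n\times k}\}$. By convexity $X$ minimizes $g$ on this space, and (8) forces $X=P\bar I$. Varying $P$ shows that $P$ is critical for $\phi$. Since $\phi(P)<0$, it corresponds to $x^*$. Conversely, by (8) the matrix corresponding to $x^*$ solves (1), and so it is critical. This proves (a).

For (b), let $x(X)$ be the chart coordinate of $\pi(X)$ when this is defined, and a fixed point outside $\bar{\mathbb B}$ otherwise. The oracle's answer at $X$ is determined by $X$ and the derivatives of $\phi$ at $x(X)$. The preceding bounds give

$$F(X)-F(X^*)\ge\phi(x(X))-\phi(x^*)\quad\text{for every }X.$$

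Apply Step 3 to the first $t_j$ queries followed by the output $X^{t_j}$. By (7) and Borel–Cantelli, almost surely $F(X^{t_j})-F(X^*)\ge j\rho_{t_j}$ for all large $j$. By Fubini's theorem, some fixed realization of $\phi$ has this property for almost every seed. ∎

**Proof of Theorem 2.9.** For $a\in\mathbb R$ and $z\in\mathbb C$, put

$$\Lambda(a,z)=\begin{pmatrix}a+\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&a-\operatorname{Re}z\end{pmatrix}.$$

Its eigenvalues are $a\pm|z|$ and its squared norm is $2(a^2+|z|^2)$. For $a>0$ and $z\neq0$, we have $\Pi_1\Lambda(a,z)=\Lambda(b,bz/|z|)$ with $b=(a+|z|)/2$.

*The loss.* Since $X^1=X^0$, we may take $\beta_1=0$. Put $\tau_0=1$ and $\tau_t=1-\beta_t$, a nonincreasing sequence. Choose increasing $t_j\ge1$ with $\rho_{t_j}\le8^{-j}$. For a small absolute constant $\varepsilon>0$, let

$$\omega_t=\frac{\varepsilon^2}4\sum_{j\ge1}2^{-j}(1+\varepsilon)^{-|t-t_j-1|}.$$

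Then $\sum_t\omega_t\le\varepsilon$ and $|\omega_{t+1}/\omega_t-1|\le\varepsilon$. All $O(\cdot)$ constants below are absolute. Starting from $\theta_1=0$ and $u_1=\frac12$, define

$$\theta_{t+1}=\theta_t+\omega_t,\qquad u_{t+1}=u_t+\big(\tfrac32\tau_{t-1}+\tfrac18\big)\omega_t^2,\qquad c_t=u_te^{i\theta_t}.$$

Let $Z^t=\Lambda(1,c_t)$, and let $\mathcal C$ be the closed convex hull of the $Z^t$. Put $g=H(\operatorname{dist}(\cdot,\mathcal C))$, where now $H(x)=x^2/2$ for $x\le1$ and $H(x)=x-\frac12$ otherwise. This is the Moreau envelope of the distance to $\mathcal C$. So it is convex, and its gradient is $1$-Lipschitz and has norm at most $1$. Within distance $1$ of $\mathcal C$, the matrix $V-\nabla g(V)$ is the projection of $V$ onto $\mathcal C$.

*The iterates.* Start from $X^0=X^1=\Pi_1Z^1$. We show by induction that

$$X^t=\Pi_1Z^t=\Lambda(b_t,b_te^{i\theta_t}),\qquad b_t=(1+u_t)/2=\tfrac34+O(\varepsilon).$$

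Assume this up to time $t$. Expanding the extrapolation in (2) gives $V^t=\Lambda(|z_t|,z_t)$, where

$$z_te^{-i\theta_{t+1}}=b_{t+1}-\tfrac34i\tau_t\omega_t+O(\varepsilon\omega_t).\tag{9}$$

Since $b_{t+1}-u_{t+1}=\frac14+O(\varepsilon)$, the vector $z_t-c_{t+1}$ has argument

$$\xi_t=\theta_{t+1}-3\tau_t\omega_t+O(\varepsilon\omega_t).$$

For every $l$, the definition of $c_l$ gives

$$(c_{l+1}-c_l)e^{-i\theta_{l+1}}=\big(\tfrac32\tau_{l-1}+\tfrac38+O(\varepsilon)\big)\omega_l^2+i\big(\tfrac12+O(\varepsilon)\big)\omega_l ,$$

with real error terms. Thus $c_{l+1}-c_l$ has argument $\frac\pi2+\eta_l$, where

$$\eta_l=\theta_{l+1}-\big(3\tau_{l-1}+\tfrac34\big)\omega_l+O(\varepsilon\omega_l).$$

For small $\varepsilon$, the $\eta_l$ increase and $\eta_t<\xi_t<\eta_{t+1}$. All these angles are $O(\varepsilon)$.

The inner product of $z_t-c_{t+1}$ with $c_{l+1}-c_l$ has the sign of $\sin(\xi_t-\eta_l)$. It is positive for $l\le t$ and negative for $l>t$. Summing over edges gives $\langle z_t-c_{t+1},c_l-c_{t+1}\rangle\le0$ for all $l$. So $Z^{t+1}$ is the projection of $V^t$ onto $\mathcal C$, at distance $\frac12+O(\varepsilon)$.

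The singular values of $Z^{t+1}$ are $1\pm u_{t+1}$. Thresholding at $1$ therefore gives $X^{t+1}=\Pi_1Z^{t+1}$, which completes the induction. Since $\theta_t$ and $u_t$ converge, $X^t$ converges to a rank-one matrix $X^*$.

*The values.* Put $v_t=\frac12\|X^t-Z^t\|^2=\frac12(1-u_t)^2$. Then $g(X^t)\le v_t$ and

$$v_t-v_{t+1}=\big(\tfrac34\tau_{t-1}+\tfrac1{16}+O(\varepsilon)\big)\omega_t^2\ge\omega_t^2/32 .$$

For $t\ge2$, the gradient inequality at $V^{t-1}$ and (9) give

$$g(X^t)\ge v_t-\tfrac12\|X^t-V^{t-1}\|^2=v_t-\big(\tfrac9{16}\tau_{t-1}^2+O(\varepsilon)\big)\omega_t^2\ge v_{t+1}.$$

For $t=1$, we have $g(X^1)=\frac12\|X^1-Z^2\|^2\ge v_2$, because $X^2$ is a nearest rank-one matrix to $Z^2$.

Hence $g(X^{t+1})\le v_{t+1}\le g(X^t)$ for all $t$. The objective is therefore nonincreasing, and $g(X^*)=\lim v_t$. Finally,

$$F(X^{t_j})-F(X^*)\ge v_{t_j+1}-v_{t_j+2}\ge\frac{\omega_{t_j+1}^2}{32}\ge\frac{\varepsilon^4}{512}\,4^{-j}\ge\frac{\varepsilon^4}{512}\,2^j\rho_{t_j}.\qquad∎$$
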